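# A restarted Proximal Augmented Lagrangian method with guarantees against greediness

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem of Castelani, Martinez, Martínez and Svaiter for Proximal Augmented Lagrangians assumes bounded iterates and allows infeasible limit points, so it does not exclude greediness. We show that it fails without boundedness, and we define a modified method for which boundedness and feasibility can be proved. The data are only continuously differentiable, and the objective need not be bounded below near the feasible set. From a feasible initial point, the KKT residuals tend to zero unless the feasible set itself contains a Lipschitz path on which the objective tends to $-\infty$ at least linearly. The iterates are bounded if the connected component of the initial point in its feasible level set is bounded. Analogous results hold for infeasible initial points if an auxiliary sequence, computed without the objective, is bounded and has a feasible limit point. For semialgebraic constraints, every infinite sequence of iterates approaches the feasible set in distance. For $C^\infty$ constraints, no deterministic derivative-based method can guarantee this together with vanishing residuals.

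**Keywords** Nonlinear programming · Greediness · Augmented Lagrangian method · Regularization · Restarts

## 1 Introduction

An Augmented Lagrangian method evaluates the objective function at infeasible points. If the values found there are very low, the iterates may leave the feasible region and never return. Castelani, Martinez, Martínez and Svaiter [11] called this *greediness*. As a remedy, they added a proximal term, in the manner of Rockafellar [18], to the safeguarded method Algencan [2]. Their main result [11, Theorem 3.1] concerns limit points of a *bounded* sequence of iterates. Under the Constant Positive Linear Dependence (CPLD) condition, these points are stationary for the infeasibility measure, and they are KKT points if they are feasible. Thus the theorem assumes that the iterates do not escape, and it does not say that they become feasible.

Much of the later work weakens the constraint qualification. CPLD has been replaced by the cone-continuity property (CCP) [6], by a Polyak–Łojasiewicz inequality or error bound [4, 16], and by conditions relative to the lower-level set [5]. These results, like those for elastic safeguards [8], describe limit points when there are any. The outer trust regions of [7] were designed against greediness, and they preserve the convergence properties of the underlying method.

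A second line of work controls the iterates by comparison with a known feasible point [1, 14, 17]. The closest result is due to Adeoye, Latafat and Bemporad [1], whose proximal method reaches approximate KKT points from a feasible start without a boundedness hypothesis. It requires the objective to be bounded below at all points, feasible or not. The two-phase method of [10] requires such a bound on the nearly feasible points, and the unboundedness certificate of [15] refers to a relaxed feasible set. Hypotheses of this kind can fail on problems that are well behaved on their feasible sets, including one of the test problems of [11] (see Sect. 4).

Here we modify the method of [11] so that the hypotheses on the objective, apart from continuous differentiability, involve only its values *on the feasible set*. For a feasible initial point, and without constraint qualifications, we prove two things. The KKT residuals tend to zero unless there is an exactly feasible path of linear descent to $-\infty$. The iterates are bounded if one connected component of one feasible level set is bounded. As far as we know, neither guarantee was available for an Augmented Lagrangian method. For an infeasible start, both require an auxiliary minimization of the infeasibility to stay bounded and to have a feasible limit point. We also prove that infinite runs approach the feasible set in distance when the constraints are semialgebraic, and that this cannot be extended to all $C^\infty$ constraints. The method has to be modified, because the theorem of [11] becomes false if boundedness is simply deleted.

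The ingredients have precedents. We use the proximal term of [11], an outer trust region as in [7], and a comparison with a nearly feasible point as in [17]. Restarting with enlarged bounds resembles the expanding truncations of stochastic approximation [12]. Descent curves are obtained as limits of polygonal paths in [13]. The passage from approximate KKT points to KKT points is taken from [4, 6].

Section 2 defines the algorithm. The convergence theory is in Sect. 3, and three examples are analyzed in Sect. 4. Limitations and open questions are collected in Sect. 5.

**Notation** We write $\|\cdot\|$ for the Euclidean norm and $v_+$ for the componentwise positive part of $v$. The columns of $\nabla h(x)$ are the gradients of the components of $h$.

## 2 Algorithm

We consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0,\quad x\in\Omega, \tag{1}$$

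where $\Omega=\{x\in\mathbb R^n:\underline h(x)=0,\ \underline g(x)\le0\}$ is the lower-level set, $h$ has $m$ components and $g$ has $p$ components. All functions are continuously differentiable on $\mathbb R^n$. Put

$$\Phi(x)=\|h(x)\|^2+\|g(x)_+\|^2,\qquad c(x)=\sqrt{\Phi(x)},\qquad \theta(x)=\sqrt{\|\underline h(x)\|^2+\|\underline g(x)_+\|^2}.$$

The feasible set is $F=\{x:c(x)=\theta(x)=0\}$. The Augmented Lagrangian is

$$L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\left(\Big\|h(x)+\frac\lambda\rho\Big\|^2+\Big\|\Big(g(x)+\frac\mu\rho\Big)_+\Big\|^2\right).$$

Subproblems are solved approximately, as in [2, 11]. We call $x$ *$\varepsilon$-stationary* for a function $M$ if $\theta(x)\le\varepsilon$ and there are $v$ and $w\ge0$ with

$$\|\nabla M(x)+\nabla\underline h(x)v+\nabla\underline g(x)w\|\le\varepsilon,\qquad w_l=0\ \text{ whenever }\ \underline g_l(x)<-\varepsilon .$$

We call $x$ an *$\varepsilon$-KKT point* of (1) if $c(x)\le\varepsilon$ and $x$ is $\varepsilon$-stationary for $f+\lambda^Th+\mu^Tg$, for some $\lambda$ and some $\mu\ge0$ with $\mu_l=0$ whenever $g_l(x)<-\varepsilon$. A limit of $\varepsilon_k$-KKT points with $\varepsilon_k\to0$ is an *AKKT point* [3]. An AKKT point at which CCP holds is a KKT point, and CPLD implies CCP [6].

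The algorithm has access to a solver for the feasibility problem

$$\text{Minimize } \Phi(x)\quad\text{subject to}\quad x\in\Omega. \tag{2}$$

A *feasibility sequence* is a sequence $\{z^j\}$, starting at the initial point $z^0=x^0$, such that $z^j$ is $\delta_j$-stationary for $\Phi$ and $\delta_j\to0$. We agree that it remains constant once it reaches $F$. In particular, $z^j=x^0$ for all $j$ if $x^0$ is feasible. The objective plays no part in this sequence, and its terms are computed only when needed.

**Algorithm 2.1** Let $\tau\in[0,1)$, $\eta>1$, $\beta>0$, $\rho_0>0$, $\lambda_{\min}<\lambda_{\max}$ and $\mu_{\max}>0$. Let $\bar\lambda^1\in[\lambda_{\min},\lambda_{\max}]^m$ and $\bar\mu^1\in[0,\mu_{\max}]^p$, and let $\{z^j\}$ be a feasibility sequence. Choose positive sequences with

$$\varepsilon_k\to0,\qquad \Delta_i\to0,\qquad D_i\to\infty,\qquad \frac{\log D_i}{i}\to0. \tag{3}$$

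**Step 1.** *Initialization.* Set $k\leftarrow1$, $i\leftarrow0$, $j\leftarrow0$ and $\rho\leftarrow\rho_0$.

**Step 2.** *Choose the reference point.* Put $L=L_\rho(\cdot,\bar\lambda^k,\bar\mu^k)$ and $\omega=\varepsilon_k\eta^{-i}$. Increase $j$, if necessary, until $z=z^j$ satisfies

$$c(z)\le\beta/\rho,\qquad\theta(z)<\omega. \tag{4}$$

Set $\bar x\leftarrow x^{k-1}$ if $k>1$, no restart has occurred in iteration $k$, $\theta(x^{k-1})<\omega$ and $L(x^{k-1})\le L(z)$. Otherwise set $\bar x\leftarrow z$.

**Step 3.** *Solve the subproblem.* Put $\gamma=\varepsilon_k/\Delta_i$ and $M=L+\frac\gamma2\|\cdot-\bar x\|^2$. Compute $x$ with

$$\|x-\bar x\|_\infty\le\Delta_i,\qquad\theta(x)<\omega,\qquad M(x)\le M(\bar x), \tag{5}$$

such that $\|x-\bar x\|_\infty\ge\Delta_i/2$ (a *long step*) or $x$ is $\varepsilon_k$-stationary for $M$.

**Step 4.** *Test for greediness.* If

$$\max\{\|x-x^0\|,\ f(z)-f(x)\}>D_i, \tag{6}$$

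*restart*: set $i\leftarrow i+1$ and $\rho\leftarrow\eta\rho$, and go to Step 2. If (6) fails and the step is long, set $\bar x\leftarrow x$ and go to Step 3. In the remaining case define $x^k=x$, $\rho_k=\rho$ and $i_k=i$.

**Step 5.** *Update multipliers and penalty parameter.* Compute

$$\lambda^{k+1}=\bar\lambda^k+\rho_kh(x^k),\qquad\mu^{k+1}=(\bar\mu^k+\rho_kg(x^k))_+,$$

$$V^k=\max\{g(x^k),-\bar\mu^k/\rho_k\},\qquad R_k=\max\{\|h(x^k)\|_\infty,\|V^k\|_\infty\}.$$

If $k>1$ and $R_k>\tau R_{k-1}$, set $\rho\leftarrow\eta\rho$. Choose $\bar\lambda^{k+1}\in[\lambda_{\min},\lambda_{\max}]^m$ and $\bar\mu^{k+1}\in[0,\mu_{\max}]^p$, for instance by projecting $\lambda^{k+1}$ and $\mu^{k+1}$. Set $k\leftarrow k+1$ and go to Step 2.

**Remarks**

1. The index $i$ counts restarts, so $\rho\ge\rho_0\eta^i$ at all times. The choices $\Delta_i=\Delta_0/(1+i)$ and $D_i=D_0(1+i)^2$ satisfy (3).
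2. If $\Omega$ is a box, Step 3 is a bound-constrained problem, and one can keep $\theta=0$. A monotone solver started at $\bar x$ may be interrupted as soon as its step is long. The analysis applies to every point permitted by Step 3.
3. Step 5 is the update of Algencan. When restarts are finitely many, it eventually governs the penalty parameter alone.

The first lemma shows that Step 3 can be carried out without any constraint qualification. Its proof is the usual penalty argument [3].

**Lemma 2.1** *Let $M$ be continuously differentiable and let $\theta(\bar x)<\omega\le\varepsilon$. Let $\hat x$ be a local minimizer of $M$ on*

$$\Omega'=\{x:\underline h(x)=\underline h(\bar x),\ \underline g(x)\le\underline g(\bar x)_+\}.$$

*Then every neighborhood of $\hat x$ contains a point $x$ that is $\varepsilon$-stationary for $M$ and satisfies $\theta(x)<\omega$ and $M(x)\le M(\hat x)$. In particular, Step 3 is well defined.*

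*Proof* Take a closed ball centered at $\hat x$ in which $\hat x$ minimizes $M$ over $\Omega'$. Let $x_\nu$ minimize on this ball the function

$$M(x)+\|x-\hat x\|^2+\nu\big(\|\underline h(x)-\underline h(\bar x)\|^2+\|(\underline g(x)-\underline g(\bar x)_+)_+\|^2\big).$$

The minimum is at most $M(\hat x)$. Hence $M(x_\nu)\le M(\hat x)$, and any limit point $x'$ as $\nu\to\infty$ lies in $\Omega'$ and satisfies $M(x')+\|x'-\hat x\|^2\le M(\hat x)$. Thus $x_\nu\to\hat x$.

For large $\nu$ the gradient of the penalized function vanishes at $x_\nu$. This gives multipliers with residual $2\|x_\nu-\hat x\|$, and $w_l>0$ only if $\underline g_l(x_\nu)>0$. Moreover, $\theta(x_\nu)\to\theta(\hat x)\le\theta(\bar x)<\omega$. This proves the first assertion.

At Step 3 we always have $\theta(\bar x)<\omega\le\varepsilon_k$. Let $\hat x$ minimize $M$ on $\Omega'\cap\{\|x-\bar x\|_\infty\le\Delta_i\}$. Then $\hat x$ satisfies (5). Either it gives a long step, or the first assertion applies to it. □

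Lemma 2.1 also shows that a feasibility sequence exists whenever $x^0\in\Omega$. Apply it with $\bar x=x^0$ and $\omega=\varepsilon=1/j$ to a global minimizer of $\Phi+\frac1j\|\cdot-x^0\|^2$ on $\Omega$. The resulting point satisfies $\|z^j-x^0\|^2\le j\Phi(x^0)$, so we may take $\delta_j=1/j+2\sqrt{\Phi(x^0)/j}$. If $F\neq\emptyset$, then

$$j\Phi(z^j)+\|z^j-x^0\|^2\le\operatorname{dist}(x^0,F)^2,$$

so this sequence is bounded and its limit points are feasible. The construction is realistic for convex constraints. In general one would run a local solver on (2).

Let $B$ bound $\|(\lambda,\mu)\|$ on the safeguarding box, and put $A=B+\beta$.

**Lemma 2.2** *Let $y$ be the point $z$ of Step 2 or a point computed at Step 3. With the current $L$, $z$, $\rho$ and $\omega$,*

$$f(y)\le L(y)\le L(z)\le f(z)+\frac{A^2}{2\rho}, \tag{7}$$

$$c(y)\le\sqrt{\frac{2(f(z)-f(y))_+}{\rho}}+\frac{2A}\rho,\qquad\theta(y)<\omega. \tag{8}$$

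*Every long step satisfies*

$$L(x)\le L(\bar x)-\frac{\varepsilon_k}4\|x-\bar x\|. \tag{9}$$

*After each completion of Step 2, finitely many subproblems lead to a restart or to Step 5.*

*Proof* Write $L=f+\frac\rho2e^2$ with $e\ge0$. The positive part is nonexpansive, so $|e-c|\le B/\rho$. By (4), $e(z)\le A/\rho$. Step 2 ensures $L(\bar x)\le L(z)$, and $L$ does not increase under (5). This proves (7). It follows that

$$e(y)^2\le 2(f(z)-f(y))_+/\rho+A^2/\rho^2,$$

which gives the first part of (8). The second part is required in (4) and (5).

In a long step, $\frac\gamma2\|x-\bar x\|^2\ge\frac{\varepsilon_k}4\|x-\bar x\|$, so (5) implies (9). Each long step therefore reduces $L$ by at least $\varepsilon_k\Delta_i/8$. While (6) fails, $L(x)\ge f(z)-D_i$. The last assertion follows. □

## 3 Convergence

By Lemma 2.2, exactly one of the following cases occurs:

- **(a)** An infinite sequence $\{x^k\}$ is generated.
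- **(b)** Some search for $z$ at Step 2 does not end. The method then reduces to the feasibility sequence.
- **(c)** Some iteration $k$ contains infinitely many restarts.

We begin with case (a). The next lemma concerns the whole sequence and does not require it to be bounded.

**Lemma 3.1** *In case (a), $R_k\to0$, and $x^k$ is a $\xi_k$-KKT point of (1), with multipliers $\lambda^{k+1}$ and $\mu^{k+1}$, where $\xi_k\to0$.*

*Proof* If $\{\rho_k\}$ is bounded, then $R_k\le\tau R_{k-1}$ for large $k$, so $R_k\to0$. Suppose that $\rho_k\to\infty$. Since (6) fails at $x^k$, (8) gives

$$c(x^k)\le\sqrt{2D_{i_k}/\rho_k}+2A/\rho_k. \tag{10}$$

By (3), $D_i=O(\eta^{i/2})$, so $D_{i_k}=O(\sqrt{\rho_k})$. Hence $c(x^k)\to0$. Since $|V_l^k|\le\max\{g_l(x^k)_+,\mu_{\max}/\rho_k\}$, we again obtain $R_k\to0$.

In both situations, $c(x^k)\le\sqrt{m+p}\,R_k\to0$. If $g_l(x^k)<-R_k$, then $g_l(x^k)<V_l^k$. So $g_l(x^k)<-\bar\mu_l^k/\rho_k$ and $\mu_l^{k+1}=0$. Finally, $x^k$ is $\varepsilon_k$-stationary for $M$, and

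$$\nabla M(x^k)=\nabla f(x^k)+\nabla h(x^k)\lambda^{k+1}+\nabla g(x^k)\mu^{k+1}+\gamma(x^k-\bar x),$$

with $\gamma\|x^k-\bar x\|\le\sqrt n\,\varepsilon_k$. We may take $\xi_k=\max\{(1+\sqrt n)\varepsilon_k,\,R_k,\,c(x^k)\}$. □

We now examine what infinitely many restarts reveal about the problem. A *chain* is a finite sequence of points, and its *mesh* is the largest distance between consecutive points. When $\{z^j\}$ is bounded, let $Z$ be the compact set of its feasible limit points. If $Z\ne\emptyset$, put

$$S=\Big\{x\in F: f(x)\le\max_{z\in Z}f(z)\Big\}.$$

Each restart leaves behind a chain that travels far. These chains may be very infeasible, but they can accumulate only in $S$.

**Lemma 3.2** *Assume that $\{z^j\}$ is bounded and that infinitely many restarts occur. Then $Z\neq\emptyset$, and there are chains $Y_i$ such that:*

1. *The mesh of $Y_i$ is at most $\sqrt n\,\Delta_i$.*
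2. *The first points form a bounded sequence whose limit points lie in $Z$.*
3. *The norms of the last points tend to infinity.*
4. *Every limit point of a sequence $y_i\in Y_i$ belongs to $S$.*

*Proof* Let $z_i$ be any point selected at Step 2 while the counter equals $i$. By (4), every limit point of $\{z_i\}$ is feasible. If the index $j$ tends to infinity during the run, such a point is a limit point of $\{z^j\}$. Otherwise $j$ is eventually fixed at a feasible term, from which the feasibility sequence is constant. In either event, the limit points of $\{z_i\}$ lie in $Z$, and $Z\ne\emptyset$.

Start from the point that raises the counter from $i$ to $i+1$. Pass to its reference point, then to the reference point of the latter, and continue until an assignment $\bar x\leftarrow z$ is met. The iterate $x^{k-1}$ is never used as a reference point after a restart in iteration $k$. So all these points were computed or selected with counter $i$. In reverse order they form $Y_i$. Item 1 follows from (5), and item 2 from the preceding paragraph.

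The last point of $Y_i$ satisfies (6). Since $D_i\to\infty$, the values $f(z^j)$ are bounded, and $f$ is bounded on bounded sets, item 3 holds.

Each $y_i\in Y_i$ satisfies (7) and (8) with some $z_i$ as above, some $\rho\ge\rho_0\eta^i$ and some $\omega\le\eta^{-i}\sup_k\varepsilon_k$. Suppose that $y_i\to y$ along a subsequence. Refine it so that $z_i\to z^*\in Z$. Then $f(z_i)-f(y_i)$ is bounded along it, and (8) gives $y\in F$. By (7), $f(y)\le f(z^*)$. This proves item 4. □

The following topological fact says that fine chains cannot leave a bounded component.

**Lemma 3.3** *Let $C$ be a bounded connected component of a closed set $S\subset\mathbb R^n$. Let $Y_i$ be chains whose meshes tend to zero and whose first points converge to $z^*\in C$. If item 4 of Lemma 3.2 holds, then $\max_{y\in Y_i}\operatorname{dist}(y,C)\to0$.*

*Proof* Otherwise there is $r>0$ such that infinitely many chains contain a point at distance at least $r$ from $C$. Cut each of them at the first such point. The truncated chains lie in a common compact set, so a subsequence converges in the Hausdorff metric to a compact set $K$. We have $z^*\in K\subset S$, and $K$ contains a point at distance at least $r$ from $C$.

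Suppose that $K$ is the union of two nonempty compact sets at distance $3d>0$. For large $i$ in the subsequence, the truncated chain lies in the union of their $d$-neighborhoods and meets both. This is impossible once its mesh is less than $d$. Therefore $K$ is connected, and so $K\subset C$, a contradiction. □

In case (c) the tolerance $\varepsilon_k$ is fixed. The proximal term then controls the length of the chains, and they converge to a path.

**Lemma 3.4** *Assume that $\{z^j\}$ is bounded and that case (c) occurs at iteration $k$. Then there is a 1-Lipschitz path $\sigma:[0,\infty)\to F$ with $\sigma(0)\in Z$ and*

$$f(\sigma(t))\le f(\sigma(0))-\frac{\varepsilon_k}4\,t\qquad\text{for all }t\ge0. \tag{11}$$

*Proof* For large $i$, the chain $Y_i=(y^0,\dots,y^N)$ is produced after a restart in iteration $k$. It starts at the current $z$, it is built with a single function $L$, and all its steps except possibly the last are long. Let $t_l$ be the length of the polygonal line $y^0,\dots,y^l$. By (7) and (9),

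$$f(y^l)\le f(y^0)+\frac{A^2}{2\rho_0\eta^i}-\frac{\varepsilon_k}4t_l,\qquad 0\le l\le N-1. \tag{12}$$

Let $\sigma_i$ parametrize the line $y^0,\dots,y^{N-1}$ by arc length. By items 1–3 of Lemma 3.2, its length tends to infinity. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on bounded intervals to a 1-Lipschitz path $\sigma$ on $[0,\infty)$, with $\sigma(0)\in Z$.

Fix $t\geq 0$. Since the meshes tend to zero, $\sigma(t)$ is a limit of vertices whose parameters $t_l$ tend to $t$. Item 4 of Lemma 3.2 gives $\sigma(t)\in F$, and (12) gives (11). □

We can now state the main result. Items 1 and 2 correspond to the two parts of [11, Theorem 3.1], with no boundedness assumption. Items 3 and 4 are the guarantees against greediness.

**Theorem 3.1** *Apply Algorithm 2.1 to a problem (1) with continuously differentiable data.*

1. *In case (a), $x^k$ is a $\xi_k$-KKT point with $\xi_k\to0$. Every limit point $x^*$ is feasible and is an AKKT point. It is a KKT point under either of these conditions:*
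   - *CCP holds at $x^*$, as it does under CPLD.*
   - *There are no lower-level constraints, and $\|\nabla\Phi(x)\|\ge\kappa\,c(x)$ near $x^*$ for some $\kappa>0$.*
2. *In case (b), $\liminf_j c(z^j)>0$. Every limit point of $\{z^j\}$ is an AKKT point of (2), and it is a KKT point of (2) if the lower-level constraints satisfy CCP there.*
3. *If $\{z^j\}$ is bounded and $Z\neq\emptyset$, then case (a) occurs unless there is a 1-Lipschitz path in $F$ that starts in $Z$ and satisfies (11) for some $k$. In particular, case (a) occurs if, in addition, $f$ is bounded below on $F$.*
4. *If $\{z^j\}$ is bounded, $Z\ne\emptyset$, and each connected component of $S$ that meets $Z$ is bounded, then there are finitely many restarts, case (a) occurs, and $\{x^k\}$ is bounded.*

*Proof* Item 1 follows from Lemma 3.1 and [6], except for the last condition, where we use the argument of [4]. The vector $(\lambda^{k+1},\mu^{k+1})$ differs from $\rho_k(h(x^k),g(x^k)_+)$ by at most $B$ in norm. Along a subsequence converging to $x^*$, Lemma 3.1 therefore shows that $\rho_k\nabla\Phi(x^k)$ is bounded. By hypothesis, so is $\rho_kc(x^k)$. Hence the multipliers are bounded along the subsequence, and passing to the limit gives the KKT conditions.

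In case (b), condition (4) fails for all large $j$, with $\rho$ and $\omega$ fixed. Since $\theta(z^j)\to0$, we have $c(z^j)>\beta/\rho$ for large $j$. The rest of item 2 follows from the definition of a feasibility sequence and [6].

If $Z\ne\emptyset$, item 2 excludes case (b). Item 3 then follows from Lemma 3.4.

Under the hypotheses of item 4, suppose that there are infinitely many restarts. Take a subsequence of the chains of Lemma 3.2 whose first points converge to some $z^*\in Z$. Lemma 3.3, applied to the component of $z^*$, shows that their last points are bounded. This contradicts item 3 of Lemma 3.2. So restarts are finitely many, case (c) is excluded, and case (a) occurs. Finally, $\|x^k-x^0\|\le D_{i_k}$, and $i_k$ takes finitely many values. □

The alternative in item 3 cannot be removed, and its rate cannot be made superlinear. Indeed, the unconstrained function $f(x)=-x$ has no $\varepsilon$-KKT points for $\varepsilon<1$.

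For a feasible start, the auxiliary sequence disappears from the hypotheses. We can also locate the iterates.

**Corollary 3.1** *Let $x^0\in F$, and let $C$ be the connected component of $\{x\in F:f(x)\le f(x^0)\}$ that contains $x^0$.*

1. *If $f$ is bounded below on $C$, then case (a) occurs and $\limsup_k f(x^k)\le f(x^0)$.*
2. *If $C$ is bounded, then, in addition, restarts are finitely many and $\{x^k\}$ is bounded.*
3. *Let $C$ be bounded, and fix $\beta$ and the safeguarding box. For every $r>0$ there is $\delta>0$ such that all iterates lie within distance $r$ of $C$ whenever $\rho_0\ge1/\delta$, $\sup_i\Delta_i\le\delta$ and $\sup_k\varepsilon_k\le\delta$.*

*Proof* Here $Z=\{x^0\}$. A feasible path from $x^0$ satisfying (11) would lie in $C$, so case (a) occurs if $f$ is bounded below on $C$. Since $(g(x^k)+\bar\mu^k/\rho_k)_+=V^k+\bar\mu^k/\rho_k$, expanding the squares gives

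$$f(x^k)+(\bar\lambda^k)^Th(x^k)+(\bar\mu^k)^TV^k+\frac{\|(\bar\lambda^k,\bar\mu^k)\|^2}{2\rho_k}\le L(x^k)\le L(x^0)\le f(x^0)+\frac{\|(\bar\lambda^k,\bar\mu^k)\|^2}{2\rho_k}.$$

As $R_k\to0$, item 1 follows. Item 2 is a case of item 4 of Theorem 3.1.

If item 3 were false, then for each $\delta=1/\nu$ some run would have an iterate at distance greater than $r$ from $C$. Tracing reference points as in Lemma 3.2, we join $x^0$ to this iterate by a chain of mesh at most $\sqrt n/\nu$. Its points satisfy (7) and (8) with $z=x^0$, $\rho\ge\nu$ and $\omega\le1/\nu$. These chains accumulate only in $S$, which contradicts Lemma 3.3. □

Along an unbounded sequence, small constraint values do not imply proximity to $F$. For semialgebraic constraints, and in particular for polynomial ones, the slow growth of $D_i$ closes this gap.

**Theorem 3.2** *Assume that $h$, $g$, $\underline h$ and $\underline g$ are semialgebraic and that case (a) occurs. Then $F\ne\emptyset$ and $\operatorname{dist}(x^k,F)\to0$. If $f$ is also semialgebraic and $\pi^k$ is a point of $F$ nearest to $x^k$, then $f(x^k)-f(\pi^k)\to0$, and consequently $\liminf_kf(x^k)\ge\inf_Ff$.*

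*Proof* If $\{i_k\}$ is bounded, then so is $\{x^k\}$, and the assertions follow from Lemma 3.1 by compactness. Assume that $i_k\to\infty$.

We use two facts about continuous semialgebraic functions on $\mathbb R^n$. Each is bounded in absolute value by a polynomial in $\|x\|$ [9, Proposition 2.6.2]. If $\varphi$ and $\psi$ are two such functions and $\psi$ vanishes wherever $\varphi$ does, then $\psi^N=\chi\varphi$ for some integer $N\geq1$ and some continuous semialgebraic $\chi$ [9, Theorem 2.6.6].

Take $\varphi=c+\theta$ and $\psi=\min\{1,\operatorname{dist}(\cdot,F)\}$, with $\psi\equiv1$ if $F=\emptyset$. We obtain constants $\kappa,q>0$ with

$$\psi(x)^N\le\kappa(1+\|x\|)^q\,(c(x)+\theta(x))\qquad\text{for all }x.$$

By (3), (8) and (10), $c(x^k)+\theta(x^k)=O(\eta^{-i_k/4})$. On the other hand,

$$1+\|x^k\|\le1+\|x^0\|+D_{i_k}=\eta^{o(i_k)}.$$

Therefore $\psi(x^k)\le\eta^{-i_k/(4N)+o(i_k)}\to0$, which proves the first assertion.

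If $f$ is semialgebraic, then $\|\nabla f\|$ has polynomial growth. It is thus at most $\eta^{o(i_k)}$ on the segment $[x^k,\pi^k]$, and the mean value theorem finishes the proof. □

Smoothness cannot replace semialgebraicity here, whatever method is used. By a *deterministic method* we mean a rule that produces, for $k=1,2,\dots$, an evaluation point $q^k$ and an approximate solution $x^k$. Both depend only on the values and derivatives, of all orders, of the constraint function at $q^1,\dots,q^{k-1}$. Repetitions are allowed, so an iteration may use any finite number of evaluations. The proof is a resisting-oracle argument.

**Theorem 3.3** *Let $f(s,t)=e^{-s}$. For every deterministic method there is $h\in C^\infty(\mathbb R^2)$ with $h(0,0)=0$ such that, on the problem of minimizing $f$ subject to $h=0$, at least one of the following properties fails:*

$$\operatorname{dist}(x^k,F)\to0,\qquad\inf_{\lambda\in\mathbb R}\|\nabla f(x^k)+\lambda\nabla h(x^k)\|\to0. \tag{13}$$

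*Proof* Let $\mathcal P$ be the space of pairs $(a,u)\in C^\infty(\mathbb R)\times C^\infty(\mathbb R^2)$ that vanish for $s\le0$. Give it a complete metric that induces locally uniform convergence of all derivatives. Each pair defines

$$h(s,t)=(t-a(s))^2e^{u(s,t)},$$

and $F$ is the graph of $a$. Write $x^k=(s_k,t_k)$.

We first show that (13) forces $\{s_k\}$ to be unbounded above. For $s\le0$ we have $\nabla h=(0,2t)$, and the residual in (13) is at least 1. So $s_k>0$ for large $k$. If $\{s_k\}$ were bounded above, a subsequence of $\{x^k\}$ would converge to some $(s,a(s))$. The gradient $\nabla h(x^k)$ is a multiple of

$$2(-a'(s_k),1)+(t_k-a(s_k))\nabla u(x^k),$$

which would tend to $2(-a'(s),1)$. This vector is not parallel to $(-e^{-s},0)$, so the residual could not tend to zero.

We now construct $h$ while the method runs. We keep a current pair and a number $T$, starting with $(a,u)=(0,0)$ and $T=0$. Before round $k$, the current $h$ agrees with all previous answers, and the set $Q$ of previous evaluation points with $s>T$ misses the graph of $a$. The points $q^k$ and $x^k$ are then determined.

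Let $b(s)=e^{-1/(s-T)}$ for $s>T$ and $b(s)=0$ otherwise, and put $a_\nu=a+\nu b$. For all but finitely many $\nu$, the graph of $a_\nu$ misses those of $q^1,\dots,q^k$ that have $s>T$. For such a $\nu$, choose a smooth $\chi$ that equals 1 near $Q$ and has compact support in $\{s>T\}$, disjoint from both graphs. Put

$$u_\nu=u+\chi\log\frac{(t-a(s))^2}{(t-a_\nu(s))^2},$$

where the last term is zero outside the support of $\chi$. The constraint defined by $(a_\nu,u_\nu)$ coincides with the current one near $Q$ and on $\{s\le T\}$. So it agrees with all previous answers. We select $\nu$ as follows.

- If $s_k\ge T+2$, take $\nu$ so large that the new graph passes above the open unit disc centered at $x^k$. Afterwards, replace $T$ by $s_k+1$.
- Otherwise, take $\nu>0$ so small that the new pair is within $2^{-k}$ of the old one. This is possible because one function $\chi$ serves for all small $\nu$.

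We adopt the new pair and use it to answer at $q^k$.

If the first option occurs infinitely often, then $T\to\infty$, and the pairs stabilize on every half-plane $\{s\le\text{const}\}$. The limit belongs to $\mathcal P$ and agrees with all answers. Its graph misses all the chosen discs, so $\operatorname{dist}(x^k,F)\ge1$ infinitely often.

Otherwise, the pairs form a Cauchy sequence, and their limit again agrees with all answers. In this case $\{s_k\}$ is bounded above, so (13) fails. □

## 4 Examples

The following problems have no lower-level constraints. In each of them the behavior of the algorithms can be determined exactly.

**Problem 1**

$$\text{Minimize }\ \tfrac12(s-2)^2+(1+t^4)\sin t\quad\text{subject to}\quad t=0.$$

Initial point: $(0,0)$.

*Results*

- Consider [11, Algorithm 2.2]. It requires descent from the reference point and $\gamma_{k+1}\le\beta R_k$, and it moves the reference point only if $R_k=\min\{R_0,\dots,R_k\}$. Take $\rho_1=4$, $\beta=1$ and $\bar\lambda^k=0$. Let $\gamma_k=0$ for odd $k$ and $\gamma_k=1$ for even $k$. While $R_k=|t_k|>0=R_0$, the reference point stays at the origin. The subproblem separates, giving $s_k=2/(1+\gamma_k)$ and the function
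$$\psi_k(t)=(1+t^4)\sin t+\tfrac12(\rho_k+\gamma_k)t^2.$$
For odd $k$, choose $l\geq1$ so large that $\psi_k$ is negative at the midpoint of $[(2l-1)\pi,2l\pi]$, and let $t_k$ minimize $\psi_k$ on this interval. For even $k$, let $t_k$ minimize $\psi_k$ on $[-1,1]$. This minimum is negative because $\psi_k(0)=0$ and $\psi_k'(0)=1$, and hence $0<|t_k|<4/\rho_k$. In both cases $\psi_k$ is positive at the endpoints. So each iterate is a local minimizer of its subproblem, and all the requirements are met. The penalty parameter increases after every odd $k\ge3$. Thus the even iterates converge to $(1,0)$, which is feasible and satisfies CPLD but is not a KKT point. **Boundedness cannot be deleted from [11, Theorem 3.1].**
- For Algorithm 2.1 of the present paper, $C=[0,4]\times\{0\}$. The iterates are bounded and their limit points are KKT points, so they converge to the solution $(2,0)$.

**Problem 2**

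$$\text{Minimize }\ -bx\quad\text{subject to}\quad h(x)\equiv\frac{x}{1+x^4}=0,$$

where $b>0$. Initial point: $0$, the only feasible point.

*Results*

- Run either algorithm of [11] with zero multipliers, any admissible positive $\gamma_k$, and global solutions of the subproblems. Suppose that $b^2\ge4\rho_1\gamma_1$ and $b^3\ge8\beta\eta\gamma_1^2$. Assume inductively that the reference point is $0$ and that $\rho_k\gamma_k\le\rho_1\gamma_1$. Completing the square and using $|h|\le1$, we get
$$|x^k-b/\gamma_k|\le\sqrt{\rho_k/\gamma_k}\le b/(2\gamma_k).$$
So $x^k\ge b/(2\gamma_k)$ and $0<R_k\le8\gamma_k^3/b^3$. Then $\gamma_{k+1}\le\beta R_k\le\gamma_k/\eta$, and the induction continues. Therefore $x^k\to\infty$ and $f(x^k)\to-\infty$, although $h(x^k)\to0$.
- By Corollary 3.1 and Theorem 3.1, the iterates of the present method converge to $0$ for every $b$ and every admissible choice of parameters.

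**Problem 3** (Problem 3 of [11])

$$\text{Minimize }\ -x_1x_2^3\quad\text{subject to}\quad x_1x_2-4\sin^2x_1=0.$$

Initial point: any feasible point with $f(x^0)<0$, such as $(\pi/2,8/\pi)$.

*Results*

- At $(t^{-2},t)$, the constraint value tends to zero as $t\to\infty$, while $f=-t$. So $f$ is unbounded below on $\{c\le\delta\}$ for every $\delta>0$. Results that need a lower bound at nearly feasible points, such as those of [1, 10, 14], do not apply.
- At feasible points, either $x_1=0$ and $f=0$, or $x_2=4\sin^2x_1/x_1$ and $f=-64\sin^6x_1/x_1^2$. On $\{x\in F:f(x)\le f(x^0)\}$ we thus have $0<x_1^2\le64/|f(x^0)|$ and $|x_2|\le4$. The constraint gradient does not vanish on this set. Hence the present method generates a bounded sequence, and all its limit points are KKT points.

## 5 Final remarks

From a feasible start, Algorithm 2.1 can fail to produce approximate KKT points, or can produce unbounded iterates, only because of the behavior of the objective on the feasible set. If the relevant component of the feasible level set is bounded, low values at infeasible points cause at most finitely many restarts.

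The results have limits. For an infeasible start, they depend on the feasibility sequence, which may diverge or approach an infeasible stationary point of (2). We have not proved convergence of the whole sequence in general, and the compactness argument gives no explicit bound on the number of restarts. The method has not been tested numerically.

Three questions seem worth pursuing:

- Can the numbers of restarts and evaluations be bounded under an error bound near the component $C$?
- Can Augmented Lagrangian iterates replace terms of the feasibility sequence without losing items 3 and 4 of Theorem 3.1?
- Which choices of $\Delta_i$ and $D_i$ are efficient in an implementation such as Algencan?
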